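# Optimal Polynomial-Time Training of Warm-Starts for Real-Time Quadratic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Warm-starts trained end-to-end can save many iterations of Douglas-Rachford (DR) splitting on parametric quadratic programs (QPs). Existing theory bounds their generalization gap, but does not show that training finds a good predictor. We determine what training can achieve in polynomial time. We anchor the DR iterations at the warm-start and update the predictor with the final residual, so training uses no optimal solutions and never differentiates the solver. For predictors that are linear in their weights, the resulting risk is, up to a constant, at most the geometric mean of the best risk in the class and the worst-case bound. Unless NP = RP, no fixed-step solver allows a better exponent than this square root, and plain DR splitting allows no positive exponent. When the class contains a solution map, the squared residuals of an entire stream of problems sum to at most the optimal worst-case bound for one problem. In that case, $Q$ offline and $k$ online iterations give a residual of order $1/\sqrt{k(k+Q)}$, which is minimax optimal.

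## 1 Introduction

We study how to train warm-starts for convex QPs that must be solved repeatedly, each within a budget of $k$ iterations. Sambharya et al. (2022) proposed to place $k$ iterations of DR splitting after a neural network and to minimize the final fixed-point residual by backpropagation. This approach judges a prediction by its effect on the solver, and it needs no solved instances. It works well in experiments and comes with generalization bounds (Sambharya et al., 2022, 2024; Sambharya and Stellato, 2024).

These bounds become useful only after training has succeeded. The training loss is nonconvex, and its gradient can vanish on open sets (Section 6). This leaves two questions. Can an efficient method approach the best end-to-end warm-start? How many offline iterations does a given online improvement cost?

**Contributions.** We answer both questions with matching upper and lower bounds.

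- We give, to our knowledge, the first polynomial-time guarantee for end-to-end warm-start training on general convex QPs. Let $R^\star$ be the best risk of a linear predictor with weights of norm at most $B$, and let $\bar R=O(1/k)$ be the worst-case bound. With anchored DR iterations, one pass over $N$ unsolved problems gives expected risk at most
$$\sqrt{10\,R^\star\bar R}+\frac{2B}{k\sqrt N}.$$
No dimension or condition number appears, and solutions need not be unique. We also extend the guarantee to adversarial streams and nonlinear predictors.
- We show that the square root is the exact computational threshold. A larger exponent of $R^\star$ is NP-hard to attain for *every* fixed-step method built from the DR operator. For the plain DR iterations of Sambharya et al. (2022), every positive exponent is NP-hard to attain.
- For families with a linear solution map, we show that the minimax residual after $Q$ offline and $k$ online iterations is $\Theta(B/\sqrt{k(k+Q)})$. Our method attains this rate, and access to derivatives of the solver does not improve it.

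## 2 Related work

**Learning warm-starts.** Training guarantees are available when optimal solutions serve as labels and the loss is a distance to them (Dinitz et al., 2021; Khodak et al., 2022; Sakaue and Oki, 2023; Le et al., 2026). Pan et al. (2026) bound the number of stored solutions needed for a given online budget. Our method solves no instance, is charged for each offline iteration, and competes with the best end-to-end predictor, which may be far from every solution.

**Learning without unrolling.** Replacing the Jacobian of an inner loop by the identity is the idea behind first-order meta-learning (Finn et al., 2017; Nichol et al., 2018) and Jacobian-free backpropagation (Fung et al., 2022). Denevi et al. (2019) and Zhou et al. (2019) analyze related updates for learning a regularization center. They descend a meta-objective, whereas the DR residual is generally not a gradient. Our telescoping argument is that of least mean squares and GLM-tron (Cesa-Bianchi et al., 1996; Kakade et al., 2011). Square-root guarantees also arise for single neurons (Frei et al., 2020), and Kwon (2025) converts regret bounds into residual bounds for a single fixed-point problem. What we add is that the residual at the end of an anchored run satisfies the inequalities these arguments need, with a gain of order $k$.

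**Anchoring and lower bounds.** The iteration of Halpern (1967) has an $O(1/k)$ residual (Diakonikolas, 2020; Lieder, 2021; Kim, 2021) and is exactly optimal among deterministic methods for one problem (Park and Ryu, 2022). Lemma 8 is the known potential argument for it. Pethick (2026) uses anchoring to justify truncated backpropagation in recurrent models. Dereziński et al. (2026) prove randomized query lower bounds for one linear system, and Appendix C uses a two-sided form of their conditioning of Haar matrices. Reductions from set splitting to training problems go back to Blum and Rivest (1992). Sharma (2026) studies the complexity of other algorithm configuration problems.

## 3 Anchored learning framework

**Problem formulation.** Each parameter $\theta$ defines a solvable QP
$$\text{minimize}\quad \tfrac12x^TPx+c^Tx\qquad\text{subject to}\quad Ax+s=b,\quad s\in\mathcal K,$$
where $P\succeq0$ and $\mathcal K$ is a product of copies of $\{0\}$ and $\mathbf R_+$. Vector norms are Euclidean, and weights carry the Frobenius norm.

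**Douglas-Rachford splitting.** Let $M=\begin{bmatrix}P&A^T\\-A&0\end{bmatrix}$ and $q=(c,b)$. The DR operator used by Sambharya et al. (2022) can be written as
$$(x,y)=(M+I)^{-1}(z-q),\qquad s=b-Ax,\qquad T_\theta(z)=(x,\tilde y),\tag{1}$$
where $\tilde y_i=y_i$ for equality rows and $\tilde y_i=\max\{y_i,s_i\}$ for inequality rows. Note that the second block of $z$ equals $y+s$. The operator is firmly nonexpansive:
$$\|T_\theta z-T_\theta w\|^2+\|(z-T_\theta z)-(w-T_\theta w)\|^2\le\|z-w\|^2.\tag{2}$$
Equivalently, $2T_\theta-I$ is nonexpansive. We write $\ell_\theta(z)=\|z-T_\theta z\|$ for the residual and $\operatorname{dist}_\theta(z)$ for the distance from $z$ to the fixed points of $T_\theta$. Our upper bounds use only (2), so they also cover conic programs and other splitting methods.

**The architecture.** The first module predicts $z^0=h_W(\theta)$. The second module runs $k\ge1$ anchored iterations
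$$z^{j+1}=z^0+\omega\,\frac{j+1}{j+2}\left(2T_\theta z^j-z^j-z^0\right).\tag{3}$$
We use two settings of the damping $\omega$, each with its own learning rate $\eta$:
$$\text{undamped: }\ \omega=1,\ \ \eta=k+1;\qquad\qquad\text{damped: }\ \omega=\frac{k+2}{k+4},\ \ \eta=\frac{k+2}{2}.$$
The undamped setting is Halpern's iteration.

The weights lie in the ball $\mathcal B=\{W:\|W\|\le B\}$, with the initialization taken as the origin. Let $J_W(\theta)$ be the Jacobian of $h_W(\theta)$ with respect to $W$. We assume that, for all $W,W'\in\mathcal B$ and all $\theta$,
$$\|J_W(\theta)\|_2\le1,\qquad\|h_{W'}(\theta)-h_W(\theta)-J_W(\theta)(W'-W)\|\le\nu.$$
A *linear predictor* $h_W(\theta)=h_0(\theta)+W\phi(\theta)$ with $\|\phi(\theta)\|\le1$ has $\nu=0$. The baseline $h_0$ and the features $\phi$ are arbitrary, so this includes kernel models and the last layer of any network. Small $\nu>0$ describes suitably scaled wide networks in which all layers are trained (Liu et al., 2020). Finally, $D\ge B+\nu$ denotes a uniform upper bound on $\operatorname{dist}_\theta(h_W(\theta))$.

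**Learning task.** The end-to-end loss of a warm-start $z^0$ is $L_\theta(z^0)=\ell_\theta(z^k)$. For a distribution $\mathcal D$ of parameters, define
$$R(h)=\mathbf E_{\theta\sim\mathcal D}\,L_\theta(h(\theta)),\qquad R^\star=\inf_{W\in\mathcal B}R(h_W),\qquad\bar R=D/\eta.$$
By Lemma 9, every predictor in the class has risk at most $\bar R$.

> **Algorithm 1 (training from the final residual).** Set $W_1=0$. For $t=1,\dots,N$:
>
> 1. Run (3) on problem $\theta_t$ from $z^0=h_{W_t}(\theta_t)$.
> 2. Compute $r_t=z^k-T_{\theta_t}z^k$.
> 3. Set $W_{t+1}=\Pi_{\mathcal B}\big(W_t-\eta\,J_{W_t}(\theta_t)^Tr_t\big)$.

Each round evaluates the DR operator $k+1$ times and stores no trajectory. The algorithm can therefore also run during deployment, using the solver's own iterations.

## 4 Training guarantees

Our main bound holds for any sequence of problems. In particular, $\theta_t$ may depend on earlier outputs, as it does in closed-loop control.

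**Theorem 1.** *Fix any $\theta_1,\dots,\theta_N$ and any $W\in\mathcal B$, and let $w_t=h_W(\theta_t)$. In both settings, Algorithm 1 satisfies*
$$\Big(\sum_t\|r_t\|^2\Big)^{1/2}\le\frac{\|W\|+2\nu\sqrt N}{\eta}+\frac2\eta\Big(\sum_t\operatorname{dist}_{\theta_t}(w_t)^2\Big)^{1/2}.\tag{4}$$
*In the damped setting, it also satisfies*
$$\Big(\sum_t\|r_t\|^2\Big)^{1/2}\le\frac{\|W\|+2\nu\sqrt N}{\eta}+\Big(10\bar R\sum_tL_{\theta_t}(w_t)\Big)^{1/2}.\tag{5}$$

Call a family *realizable* if some linear predictor with $W\in\mathcal B$ always outputs a fixed point. In the undamped setting, (4) then gives
$$\sum_{t=1}^\infty\|r_t\|^2\le\frac{B^2}{(k+1)^2}.$$
The right side is the optimal worst-case bound for a *single* firmly nonexpansive problem started at distance $B$ (Park and Ryu, 2022). Thus at most $B^2/((k+1)\epsilon)^2$ problems ever miss a tolerance $\epsilon$.

**Corollary 2.** *Draw the $\theta_t$ independently from $\mathcal D$, and choose $\hat h$ uniformly from $h_{W_1},\dots,h_{W_N}$. In both settings,*
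$$\mathbf E\,R(\hat h)\le\frac2\eta\inf_{W\in\mathcal B}\big(\mathbf E\operatorname{dist}_\theta(h_W(\theta))^2\big)^{1/2}+\frac1\eta\Big(\frac B{\sqrt N}+2\nu\Big).\tag{6}$$
*In the damped setting, also*
$$\mathbf E\,R(\hat h)\le\sqrt{10\,R^\star\bar R}+\frac1\eta\Big(\frac B{\sqrt N}+2\nu\Big).\tag{7}$$

Without labels, (6) recovers within a factor of two the worst-case guarantee of the best regression fit to exact solutions. Bound (7) compares with the end-to-end optimum and can be arbitrarily stronger (Section 6).

**Corollary 3.** *For a realizable family, run the undamped iteration on problem $t$ until the first index $k_t$ with residual at most $\epsilon$. Update the weights as in Algorithm 1 with $k=k_t-1$, and skip the update if $k_t=0$. Then $\sum_tk_t^2\le B^2/\epsilon^2$. In particular, the average of $k_1,\dots,k_N$ is at most $B/(\epsilon\sqrt N)$.*

**Arbitrary architectures.** For any class of predictors, training reduces to online learning with linear losses. Let $\mathcal H$ be a class whose predictions lie within $D$ of the fixed points and within $2D$ of one another. Consider an online learner that sees $\theta_t$, predicts $z_t\in\operatorname{conv}\{h(\theta_t):h\in\mathcal H\}$, and then receives a vector $f_t$ with $\|f_t\|\le1$. Suppose it guarantees $\sum_t\langle f_t,z_t-h(\theta_t)\rangle\le\mathrm{Reg}_N$ for all $h\in\mathcal H$.

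**Theorem 4.** *Fix $\tau>0$. Run the damped iteration from $z_t$, and return $f_t=\eta r_t/\max\{\eta\|r_t\|,\tau\}$ to the learner. Then, for every $h\in\mathcal H$,*
$$\sum_t\|r_t\|\le\frac{\mathrm{Reg}_N+N\tau/4}{\eta}+\sum_t\min\Big\{\frac{\operatorname{dist}_{\theta_t}(h(\theta_t))}{\eta},\ \frac{5D}\tau L_{\theta_t}(h(\theta_t))\Big\}.$$

For independent samples, tuning $\tau$ gives expected risk $\sqrt{5R^\star\bar R}+\mathrm{Reg}_N/(\eta N)$. Exponential weights has $\mathrm{Reg}_N=O(D\sqrt{N\log|\mathcal H|})$, which covers any network with finite-precision weights. The reduction is efficient only when the online learner is.

**Plain DR splitting.** The damped loss is controlled by the average loss along a plain DR run. Conversely, the trained warm-start can be deployed in an unmodified DR solver.

**Proposition 5.** *In the damped setting, for all $z$ and $j\ge0$,*
$$L_\theta(z)\le\frac6k\sum_{i<k}\ell_\theta(T_\theta^iz),\qquad\ell_\theta(T_\theta^jz)\le\Big(1+\frac{2\eta}{\sqrt{j+1}}\Big)L_\theta(z).$$
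*If $\operatorname{dist}_\theta(T_\theta w)\le\beta\operatorname{dist}_\theta(w)$ for all $w$, with $\beta<1$ and $\eta\ge1/(1-\beta)$, then $\ell_\theta(T_\theta^jz)\le3\eta\beta^jL_\theta(z)$.*

The last hypothesis is the linear convergence used by Sambharya et al. (2022). Under it, the expected residual on a realizable family after $j$ plain DR iterations is at most $3\beta^jB/\sqrt N$.

## 5 Lower bounds

**The square root is optimal.** A *fixed-step module* is any rule
$$z^{j+1}=z^j-\sum_{i\le j}\alpha_{ji}(z^i-T_\theta z^i),\qquad j=0,\dots,k-1,$$
with fixed $k$ and fixed rational coefficients. Plain, relaxed, inertial and anchored DR splitting all have this form. Each module defines its own $L_\theta$, $R$ and $R^\star$.

A *training instance* is a list of $N$ QPs with rational data, features $\phi$ and baselines $h_0$, together with $B$ and $D$. The distribution $\mathcal D$ is uniform on the list. A module is *trainable with exponent* $\gamma\in(0,1]$ if there are a constant $C$ and a randomized algorithm, polynomial in the input size and $1/\epsilon$, that returns a linear predictor with $W\in\mathcal B$ and
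$$\mathbf E\,R(h_W)\le C\,(R^\star)^\gamma D^{1-\gamma}+\epsilon D.$$

**Theorem 6.** *The damped module is trainable with exponent $1/2$. Unless NP = RP:*

*(a) No fixed-step module is trainable with an exponent $\gamma>1/2$.*

*(b) Plain DR splitting with $k\ge2$ is not trainable with any exponent $\gamma>0$. Indeed, it is NP-hard to distinguish $R^\star=0$ from $R^\star\ge D/(480N^2\sqrt k)$.*

*Both statements hold for QPs with one variable $x$ and at most two constraints.*

Theorem 6 concerns worst-case instances and algorithms that return a member of the given class. It is consistent with the success of backpropagation on particular families.

**The number of offline iterations is optimal.** Consider a randomized method that knows $\mathcal D$ and accesses the QPs only through calls. A call evaluates $T_\theta(z)$, or multiplies a vector by the Jacobian of $T_\theta$ at $z$ or by its transpose, for a chosen $\theta$ and $z$. The method makes $Q$ calls, receives $\theta\sim\mathcal D$, makes $k$ more calls, and outputs $\hat z$. Its memory and other computation are unrestricted.

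**Theorem 7.** *Consider all families, of any dimension, in which $\|\theta\|\le1$ and some $W$ with $\|W\|\le B$ maps each $\theta$ to a fixed point $W\theta$. For all $k\ge1$ and $Q\ge0$,*
$$\frac{B}{40\sqrt{k(k+Q)}}\le\inf_{\text{methods}}\ \sup_{\text{families},\,\mathcal D}\ \mathbf E\,\ell_\theta(\hat z)\le\frac{\sqrt2\,B}{\sqrt{k(k+Q)}}.$$
*The lower bound holds even if only $b$ depends on $\theta$.*

Improving on the cold-start rate by a large factor $s$ therefore costs $\Theta(s^2)$ runs of the online solver.

## 6 Examples

We report no numerical experiments. Two small examples show how Algorithm 1 differs from existing training methods.

**Backpropagation can stall.** Minimize $-cx$ subject to $x\le b$, with $\theta=(b,c)$, $c>0$ and $b\ge(k+3)c$. The fixed point is $\theta$ itself, so bounded families of this form are realizable. Start plain DR splitting near $z=0$. By (1), we have $y<s$ during the first $k+1$ iterations, and every step after the first equals $(c/2,-c/2)$. The loss $\ell_\theta(T_\theta^kz)=c/\sqrt2$ is thus locally constant, and gradient training from the zero predictor never moves. Algorithm 1 drives the risk to zero.

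**A small risk does not require accurate solutions.** Minimize $\theta x$ over $[-1,1]$, where $\theta=\pm\epsilon$ with equal probability, and use constant predictors. Each has root-mean-square distance at least one from the fixed points, so (6) gives only $O(1/k)$. However, a fixed point of $T_0$ has $\ell_\theta\le\epsilon$, so Proposition 5 gives $R^\star\le6\epsilon$. The first term of (7) is then $O(\sqrt{\epsilon/k})$.

## Appendix A Proof of the training guarantees

We drop $\theta$ from the notation when it is fixed.

### A.1 The final residual

**Lemma 8.** *Let $S$ be nonexpansive and $z^{j+1}=(z^0+(j+1)Sz^j)/(j+2)$. Put $a^j=(z^j-Sz^j)/2$ and $v^j=z^0-z^j$. Then $\langle a^j,v^j\rangle\ge j\|a^j\|^2$.*

*Proof.* We have $v^{j+1}=\frac{j+1}{j+2}(v^j+2a^j)$, and hence
$$z^{j+1}-z^j=\frac{v^{j+1}}{j+1}-2a^j=\frac{v^j}{j+2}-\frac{2(j+1)}{j+2}a^j.$$
Nonexpansiveness gives $\|a^{j+1}-a^j\|^2\le\langle a^{j+1}-a^j,z^{j+1}-z^j\rangle$. Pair $a^{j+1}$ with the first expression above and $a^j$ with the second. This yields
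$$\frac{\langle a^{j+1},v^{j+1}\rangle-(j+1)\|a^{j+1}\|^2}{j+1}\ge\frac{\langle a^j,v^j\rangle-j\|a^j\|^2}{j+2}.$$
The claim follows by induction from $v^0=0$. ∎

**Lemma 9.** *Run (3) from $z$, and set $r=z^k-Tz^k$, $v=z-z^k$ and $g=\eta r$.*

*(i) We have $\langle r,v\rangle\ge(\eta-1)\|r\|^2$. In the damped setting, also $\|v\|\le2\|g\|$.*

*(ii) For every $w$, $\langle g,z-w\rangle\ge\|g\|^2-\|g\|\operatorname{dist}(w)$. In particular, $\|g\|\le\operatorname{dist}(z)$.*

*(iii) In the damped setting, if $\operatorname{dist}(z),\operatorname{dist}(w)\le D$ and $\|z-w\|\le2D$, then*
$$\langle g,z-w\rangle\ge\|g\|^2-5D\eta L(w).$$

*Proof.* (i) Iteration (3) is that of Lemma 8 for the map $S(\cdot)=(1-\omega)z+\omega(2T-I)(\cdot)$. If $\omega=1$, then $a^k=r$ and the claim is immediate, also for $k=0$. In the damped setting,
$$a^k=\frac{2\eta r-v}{k+4},\qquad ka^k-v=\frac{4\eta}{k+4}\big((\eta-1)r-v\big).$$
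Lemma 8 therefore says that $\langle v-2\eta r,\,v-(\eta-1)r\rangle\le0$. So $v$ lies in the ball whose diameter joins $(\eta-1)r$ to $2\eta r$. Both inequalities hold on that ball.

(ii) Let $z^\star$ be the fixed point nearest to $w$. By (2), $\langle r,z^k-z^\star\rangle\ge\|r\|^2$. Adding (i) and multiplying by $\eta$ gives $\langle g,z-z^\star\rangle\ge\|g\|^2$. Now apply Cauchy-Schwarz to $\langle g,z^\star-w\rangle$. The last claim is the case $w=z$.

(iii) Let primes denote the quantities of the run from $w$, and put $\Delta=z^k-w^k$. Each step of (3) is a convex combination of the anchor and a nonexpansive image of the iterate. By induction, $\|\Delta\|\le\|z-w\|$.

By (2), $\langle r-r',\Delta\rangle\ge\|r-r'\|^2$ and $\|\Delta-2(r-r')\|\le\|\Delta\|$. Hence
$$\langle r,\Delta\rangle\ge\|r\|^2-\|r'\|^2+\langle r',\Delta-2(r-r')\rangle\ge\|r\|^2-\|r'\|\big(\|r'\|+\|z-w\|\big).$$
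Since $z-w=v+\Delta-v'$, applying (i) to both runs gives
$$\langle g,z-w\rangle\ge\|g\|^2-\|g'\|\big(\|r'\|+\|z-w\|+2\|g\|\big).$$
By (ii), $\|r'\|\le\|g'\|\le D$ and $\|g\|\le D$. The last factor is thus at most $5D$, and $\|g'\|=\eta L(w)$. ∎

### A.2 Proof of Theorem 1 and its corollaries

Let $z_t=h_{W_t}(\theta_t)$ and $g_t=\eta r_t$. Lemma 9 gives
$$\langle g_t,z_t-w_t\rangle\ge\|g_t\|^2-\gamma_t\tag{8}$$
with $\gamma_t=\|g_t\|\operatorname{dist}_{\theta_t}(w_t)$. In the damped setting, we may instead take $\gamma_t=5D\eta L_{\theta_t}(w_t)$. The projection is nonexpansive, so the assumptions on $J_W$ imply
$$\begin{aligned}\|W_{t+1}-W\|^2&\le\|W_t-W\|^2-2\langle g_t,z_t-w_t\rangle+2\nu\|g_t\|+\|g_t\|^2\\&\le\|W_t-W\|^2-\|g_t\|^2+2\gamma_t+2\nu\|g_t\|.\end{aligned}$$
Sum over $t$ and set $G^2=\sum_t\|g_t\|^2$. Then
$$G^2\le\|W\|^2+2\sum_t\gamma_t+2\nu\sqrt N\,G.$$
For $a,b\ge0$, the inequality $G^2\le a^2+bG$ implies $G\le a+b$. The first choice of $\gamma_t$, with Cauchy-Schwarz, gives (4). The second gives (5).

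For Corollary 2, note that $W_t$ is independent of $\theta_t$. Therefore
$$\mathbf E\,R(\hat h)=\frac1N\mathbf E\sum_t\|r_t\|\le\frac1{\sqrt N}\mathbf E\Big(\sum_t\|r_t\|^2\Big)^{1/2},$$
and we apply Theorem 1 and Jensen's inequality.

For Corollary 3, the undamped iterates do not depend on $k$, so (8) holds with $\gamma_t=0$ when $k$ varies with $t$. Thus $G\le B$. The stopping rule gives $\|g_t\|\ge k_t\epsilon$. ∎

### A.3 Proof of Theorem 4

The fixed-point set is convex, so Lemma 9(iii) applies to $z_t$ and $w_t=h(\theta_t)$. Divide (8) by $m_t=\max\{\|g_t\|,\tau\}$ and use $\|g_t\|^2/m_t\ge\|g_t\|-\tau/4$. We obtain
$$\|g_t\|\le\langle f_t,z_t-w_t\rangle+\tau/4+\min\{\operatorname{dist}_{\theta_t}(w_t),\ 5D\eta L_{\theta_t}(w_t)/\tau\}.$$
Sum over $t$ and divide by $\eta$. ∎

### A.4 Proof of Proposition 5

A run of (3) from any point $w$ satisfies $\|w^{j+1}-w\|\le\frac{j+1}{j+2}(\|w^j-w\|+2\ell(w))$. Hence $\|w^k-w\|\le k\ell(w)$. Lemma 9(i) and $\|z^k-w^k\|\le\|z-w\|$ now give
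$$\tfrac k2L(z)\le\|z-z^k\|\le k\ell(w)+2\|z-w\|.$$
Residuals do not increase along plain DR iterations, so the choice $w=T^kz$ proves the first bound.

Next, sum (2) along the plain DR runs from $z$ and from $z^k$. At some index $i\le j$, their residual vectors differ by at most $\|z-z^k\|/\sqrt{j+1}$. Thus
$$\ell(T^jz)\le\ell(T^iz)\le\ell(z^k)+2\eta L(z)/\sqrt{j+1}.$$

Finally, linear convergence gives $\operatorname{dist}(z^k)\le L(z)+\beta\operatorname{dist}(z^k)$, so $\operatorname{dist}(z^k)\le\eta L(z)$. Lemma 9(i) then gives $\operatorname{dist}(z)\le3\eta L(z)$. By (2), $\ell(T^jz)\le\operatorname{dist}(T^jz)\le\beta^j\operatorname{dist}(z)$. ∎

## Appendix B Proof of Theorem 6

For the positive claim, run Algorithm 1 on $O(1/\epsilon^2)$ samples from the list and apply (7). Computing each update within $\mathcal B$ to accuracy $\xi$ adds at most $4B\xi$ per step to the telescoping sum. Polynomially many bits therefore suffice.

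For hardness, we use set splitting, which is NP-complete (Lovász, 1973). Given triples in $\{1,\dots,d\}$, it asks for a two-coloring with no monochromatic triple. Let $\mathcal A$ consist of the unit vectors $e_i$ and the indicator vectors of the triples.

- On a yes-instance, some $w\in\{\pm1\}^d$ has $|\langle a,w\rangle|=1$ for all $a\in\mathcal A$.
- On a no-instance, every $w\in\mathbf R^d$ has $\big|1-|\langle a,w\rangle|\big|\ge1/2$ for some $a\in\mathcal A$. Otherwise all $|w_i|>1/2$ and all triple sums have magnitude below $3/2$, so the signs of $w$ would be a valid coloring.

Both reductions use $N=2|\mathcal A|$ copies of one QP, with a common baseline and features $\phi=\pm a/2$ for $a\in\mathcal A$. We set $B=10d$ and $D=36B$.

### B.1 Every fixed-step module

Constants in this subsection depend only on the module. Take the QP with zero objective and the constraint $\delta x\le0$, where $0<\delta<1$. The origin is a fixed point. Use coordinates $(\sigma,\zeta)$ defined by $z=(-\sigma,\delta\zeta)$. By (1), the map $I-T$ becomes
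$$F_\delta(\sigma,\zeta)=\frac{1}{1+\delta^2}\Big(-\delta^2(\zeta-\sigma),\ \min\{\zeta-\sigma,\ \sigma+\delta^2\zeta\}\Big).$$
The module commutes with linear changes of coordinates. Run it with $F_0$ in place of $F_\delta$, and let $\Lambda(\sigma,\zeta)$ be the norm of the final value of $F_0$. The map $F_0$ is Lipschitz, and $F_\delta-F_0=O(\delta^2\|(\sigma,\zeta)\|)$. Induction over the $k$ steps gives
$$\delta\Lambda-O(\delta^3\|(\sigma,\zeta)\|)\le L(z)\le\delta\Lambda+O(\delta^2\|(\sigma,\zeta)\|),\tag{9}$$
where the lower bound keeps only the second coordinate of the residual.

The function $\Lambda$ is continuous, positively homogeneous and piecewise linear with rational coefficients. Under $F_0$, the coordinate $\sigma$ never changes. This has three consequences:

- $\Lambda(\sigma,\zeta)\ge|\sigma|$ when $\sigma\le0$, because the minimum in $F_0$ is at most $\sigma$.
- $\Lambda(\sigma,1)=|\sigma|$ for small $|\sigma|$, because $\zeta$ moves by only $O(|\sigma|)$.
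- $\Lambda(1,1)=0$, because $F_0(1,1)=0$.

So $\Lambda(\cdot,1)$ has a least positive zero $\sigma_\star\le1$, which is rational. The ratio $\Lambda(\sigma,1)/\sigma$ is bounded away from zero on $(0,\sigma_\star/2]$. By homogeneity, there is $c>0$ such that
$$\Lambda(\sigma,\zeta)\ge c|\sigma|\quad\text{on the half-plane }\ \sigma\le\sigma_\star\zeta/2.\tag{10}$$
Place the baseline at $(\sigma,\zeta)=(\sigma_\star/2,1)$, on the boundary of this half-plane.

On a yes-instance, let $W\phi=(-\sigma_\star\langle w,\phi\rangle,0)$. Then $W\in\mathcal B$, and every prediction has coordinates $(0,1)$ or $(\sigma_\star,1)$. By (9), $R^\star=O(\delta^2)$.

On a no-instance, take any $W\in\mathcal B$. Its predictions at $\pm a/2$ have $\sigma=\frac{\sigma_\star}2(1\pm\langle w,a\rangle)$ for a vector $w$ determined by $W$. They are symmetric about the baseline, so one of them lies in the half-plane (10). Since $|1\pm t|\ge\big|1-|t|\big|$, some prediction has $\Lambda\ge c\sigma_\star/4$. All predictions satisfy $\|(\sigma,\zeta)\|=O(B/\delta)$. Therefore (9) gives
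$$R(h_W)\ge\frac{c\sigma_\star\delta/4-O(\delta^2B)}{N}.$$

Suppose the module is trainable with exponent $\gamma>1/2$. Take $\epsilon=\delta^2$, and let $\delta$ be a sufficiently small inverse polynomial in $N$. Because $2\gamma>1$, the expected risk returned on a yes-instance is less than a third of the last bound. The risk can be evaluated to any required accuracy in polynomial time. Markov's inequality then places set splitting in RP. ∎

### B.2 Plain DR splitting

Let $\delta=1/\lceil\sqrt k\rceil$ and $b=12B$. Take the QP with zero objective and constraints $\delta x=0$ and $x\le b$, whose multipliers we call $p$ and $y$. Use the baseline $h_0=(b,-\delta,2b-2)$. Every prediction lies within $D$ of the fixed point $(0,0,b)$.

Let $(x_j,p_j,y_j)$ be the result of the linear solve in iteration $j$. Then
$$(x_1,p_1,y_1)=(1,0,b-1)+\Delta,\qquad\Delta=(M+I)^{-1}W\phi,\qquad\|\Delta\|\le B.$$
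By (1), $z^1=(x_1,p_1,b-x_1+v)$ with $v=(\Delta_x+\Delta_y)_+$. Put $\xi=x_1-v/2$. The second solve reads
$$2x_2+\delta p_2=2\xi,\qquad p_2-\delta x_2=p_1,\qquad y_2=v+x_2-x_1.$$
Whenever $y_j\le b-x_j$, we have $z^j=(x_j,p_j,b-x_j)$, and the next solve has the same form with $v=0$.

Define the complex numbers $\chi_1=\sqrt2\xi+ip_1$ and $\chi_j=\sqrt2x_j+ip_j$ for $j\ge2$. The recursion becomes
$$(1-i\delta/\sqrt2)\,\chi_{j+1}=\chi_j.$$
We have $|x_1|\le2B$, $v\le2B$, $|\xi|\le3B$ and $|p_1|\le B$. By induction, $|x_j|\le4B$ and $y_j\le8B\le b-x_j$ for all $j\ge2$, so the recursion holds at every step. For $k\ge2$, it follows that
$$L(z^0)=|\chi_{k+1}-\chi_k|=\frac\delta{\sqrt2}\Big(1+\frac{\delta^2}2\Big)^{-k/2}|\chi_1|\ge\delta e^{-1/4}|\xi|\ge\frac{3|\xi|}{8\sqrt k}.\tag{11}$$

On a yes-instance, let $W\phi=t\,(4,-\delta,2)$ with $t=2\langle w,\phi\rangle\in\{\pm1\}$. Then $\|W\|\le2\sqrt{21d}\le B$ and $\Delta=(t,0,3t)$. Hence $p_1=0$ and $\xi=1-|t|=0$, so $R^\star=0$.

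On a no-instance, take any $W\in\mathcal B$. Since $u_+=(u+|u|)/2$, there are vectors $w$ and $w'$ such that the values of $\xi$ at $\pm a/2$ are
$$1-|\langle w,a\rangle|\pm\langle w',a\rangle.$$
For some $a$, their magnitudes sum to at least one. By (11), $R(h_W)\ge3/(8N\sqrt k)$. Since $D=360d\le180N$, this is at least $D/(480N^2\sqrt k)$. An algorithm with any positive exponent would distinguish the two cases with an inverse-polynomial $\epsilon$. ∎

## Appendix C Proof of Theorem 7

For the upper bound, apply (6) in the undamped setting with $N=\lfloor Q/(k+1)\rfloor+1$. Computing $W_1,\dots,W_N$ takes at most $Q$ calls, and $(k+1)^2N\ge k(k+Q)/2$.

The lower bound rests on the following lemma.

**Lemma 10.** *Fix $\rho\in(0,1)$ and integers $d,Q',k'$, and let $U$ be Haar distributed on $SO(n)$. An algorithm computes $Q'$ products with $U$ or $U^T$, receives $i\in\{1,\dots,d\}$, computes $k'$ more, and outputs $v_i$. As $n\to\infty$, with probability tending to one,*
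$$\frac1d\sum_i\|e_i-(I-\rho U)v_i\|\ge\sqrt{1-\rho^2}\,\rho^{\,k'+1+Q'/d}-o(1).$$

*Proof.* Fix the algorithm's random bits, and append the product $Uv_i$ to branch $i$. By Gram-Schmidt, we may record the information on each branch as $UX=Y$, where $X$ and $Y$ have orthonormal columns. A forward query is a unit vector $x\perp X$, with answer $y=Ux$. A backward query is a unit vector $y\perp Y$, with answer $x=U^Ty$. Redundant queries are replaced by arbitrary new ones. The $i$th norm is at least the distance $\delta_i$ from $e_i$ to the range of $X-\rho Y$ at the end of branch $i$.

Call the transcript *ideal* if each answer is orthogonal to $e_1,\dots,e_d$, to its own query, and to all earlier vectors on its branch. We first treat this case, using only these orthogonality relations.

Start with the $d\times n$ matrix $G=[e_1\cdots e_d]^T$. After a forward query, add $\rho^{-1}(Gx)y^T$ to $G$. After a backward query, add $\rho(Gy)x^T$. These updates preserve $G[e_1\cdots e_d]=I$ and $GX=\rho GY$. Define
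$$\Phi=G(I-XX^T)G^T=G(I-\rho^2YY^T)G^T\succeq(1-\rho^2)GG^T.$$
Initially $\Phi=I$. A backward query leaves $\Phi$ unchanged. A forward query adds $(\rho^{-2}-1)aa^T$, where $a=Gx$ satisfies $aa^T\preceq\Phi$ because $x\perp X$. Every query therefore satisfies
$$\Phi_{\rm new}\preceq\rho^{-2}\Phi,\qquad\det\Phi_{\rm new}\le\rho^{-2}\det\Phi.$$
Let $\Phi_0$ be the value of $\Phi$ after the offline phase. Since $G(X-\rho Y)=0$, at the end of branch $i$ we have
$$\delta_i^2\ge[(GG^T)^{-1}]_{ii}\ge(1-\rho^2)\rho^{2(k'+1)}[\Phi_0^{-1}]_{ii}.$$
Hadamard's inequality gives $\prod_i[\Phi_0^{-1}]_{ii}\ge1/\det\Phi_0\ge\rho^{2Q'}$. The inequality of arithmetic and geometric means completes the ideal case.

In general, given the past of a branch, $U$ is uniform on $\{U\in SO(n):UX=Y\}$. Each answer is then uniform on the unit sphere of a subspace of dimension $n-O(1)$. So every inner product that vanishes in the ideal case has second moment $O(1/n)$.

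There are finitely many patterns of forward and backward queries. For each pattern, the Gram matrices of all the vectors involved lie in a compact set that does not depend on $n$. Each $\delta_i$ is continuous on this set, because $X-\rho Y$ has singular values at least $1-\rho$. The ideal bound thus holds up to $o(1)$, with probability tending to one. ∎

**The hard family.** Set $d=\lfloor Q/k\rfloor+1$, $\rho=1-1/(14k)$ and $\sigma=B\sqrt{1-\rho^2}/(2\sqrt d)$. Let $\theta$ be uniform on the unit coordinate vectors of $\mathbf R^d$. Take the QP with zero objective and constraints
$$Ax=\sigma[e_1\cdots e_d]\,\theta,\qquad A=\rho^{-1/2}(I-\rho U)(I+U)^{-1}.$$
The inverse exists almost surely. The fixed point of problem $i$ is $(\sigma A^{-1}e_i,0)$, and $\|A^{-1}e_i\|\le2\sqrt\rho\,\|\sum_{j\ge0}\rho^jU^je_i\|$.

Apply the inner-product estimate above to successive forward queries starting at $e_i$. It shows that any fixed number of the vectors $U^je_i$ are asymptotically orthonormal. The squared norm of the series therefore tends in probability to $1/(1-\rho^2)$. The solution matrix then satisfies $\|W\|^2\le\rho B^2+o(1)$, so the family is admissible with probability tending to one.

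**Simulating the calls.** Here $T_\theta(z)=(M+I)^{-1}(z-q)$, and $A$ is normal. Direct multiplication gives
$$(I+A^TA)^{-1}=\frac{\rho\,(2I+U+U^T)}{(1+\rho)^2},\qquad A(I+A^TA)^{-1}=\frac{\sqrt\rho\,(I-\rho U)(I+U^T)}{(1+\rho)^2}.$$
Up to signs and transposes, these are the blocks of $(M+I)^{-1}$. Each call can therefore be simulated by four products with $U$ or $U^T$.

One further call at the output $\hat z$ reveals the vectors $x$ and $Ax$ in (1). The vector $v_i=(Ax+\sqrt\rho\,x)/(\sigma(1+\rho))$ satisfies $\sigma(I-\rho U)v_i=Ax$. The second block of the residual is $\sigma e_i-Ax$, so
$$\ell_\theta(\hat z)\ge\sigma\|e_i-(I-\rho U)v_i\|.$$

Apply Lemma 10 with $Q'=4Q$ and $k'=4k+4$. The exponent is at most $13k$. Moreover, $\rho^{13k}\ge1/e$ and $1-\rho^2\ge27/(196k)$. With probability tending to one, the average residual is thus at least
$$\frac{27B}{392\,e\,k\sqrt d}-o(1).$$
We have $27/(392e)>1/40$ and $k^2d\le k(k+Q)$. Averaging over admissible $U$ for large $n$ yields a family that attains the lower bound. ∎
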